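\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ist}{I^{\mathrm{st}}}
\newcommand{\Isc}{I^{\mathrm{sc}}}

\title{Noise Stability and Dimension-Free Lipschitz Feedback\\ in Optimal Control of a Gaussian Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
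\maketitle

\begin{abstract}
In optimal probability density control, the control vector field is usually required to be $M$-Lipschitz. We characterize the value such fields can attain, up to an error $\epsilon d$, when the dimension $d$ grows and $M$ does not. We assume a Gaussian initial density, quadratic control energy, and rewards with Wasserstein continuity and growth bounds at scale $d$. For rewards that are linear or convex in the density, the value equals that of open-loop strategies whose energy per agent and mean-square sensitivity to the initial state are $O(d)$. For general interacting rewards, the strategies must also satisfy Gaussian concentration. The main tool is a theorem on Gaussian space: every bounded noise-stable map can be simulated, after a displacement of its input, by a random Lipschitz map, with constants independent of the input and output dimensions. As applications, we show that a dimension-free Lipschitz bound is nearly optimal for all supermodular potentials with bounded partial derivatives, and that constant-degree polynomial algorithms cannot exceed the Huang--Sellke threshold in mixed even spin glasses.
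\end{abstract}

{\small\textbf{Keywords:} High-dimensional control, Lipschitz feedback, Noise stability, Optimal probability control.}

\section{Introduction}
\label{sec:intro}

In probability density control, a large population of agents is steered by one common vector field. Gaby and Ye \cite{GY} derived a maximum principle and a Hamilton--Jacobi--Bellman equation for this problem. They also built a neural network solver and ran it in dimensions up to $100$. Their theory, like much of the subject, admits only vector fields with a prescribed Lipschitz constant. For a method that is meant to scale, this raises a question that precedes any choice of solver: which problems can be solved without letting that constant grow with the dimension?

Let the agents have states in $\R^d$, distributed initially according to the standard Gaussian $\gamma$. Under a field $u$, an agent moves by $\dot x(t)=u_t(x(t))$ for $t\in[0,1]$. We write $U_M$ for the set of Borel fields with $\Lip(u_t)\le M$ for all $t$ and $\int_0^1|u_t(0)|^2dt<\infty$, and we call $M$ the \emph{gain}. The control problem is
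\begin{subequations}
\label{eq:problem}
\begin{align}
I_M^*:=\sup_{u\in U_M}\quad & I[u]:=\int_0^1\Bigl(F(\rho_t)-\frac12\int|u_t|^2\,d\rho_t\Bigr)dt+G(\rho_1),\\
\mathrm{s.t.}\quad & \partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0,\qquad \rho_0=\gamma .
\end{align}
\end{subequations}
Typical rewards are potentials $\int g\,d\rho$, for example with $g(x)=-|x-x^*|^2$, and pair interactions $d\iint\kappa((x-y)/\sqrt d)\,d\rho(x)\,d\rho(y)$. They are of order $d$, so an error $\epsilon d$ is an error $\epsilon$ per coordinate.

A field gives each agent a velocity profile $v(x)\in\Hc:=L^2(0,1;\R^d)$ that depends on its initial state $x$. We call any square-integrable map $v:(\R^d,\gamma)\to\Hc$ a \emph{strategy}. If $v$ comes from $u\in U_M$, then it is $Me^M$-Lipschitz. In particular, with $K=M^2e^{2M}$,
\begin{equation}
\label{eq:sens}
\int\|\nabla v\|_{\HS}^2\,d\gamma=\sum_{i=1}^d\int\|\partial_iv\|^2\,d\gamma\le Kd .
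\end{equation}
Condition \eqref{eq:sens} is much weaker than a Lipschitz bound, because it controls only the response to a random perturbation of a random initial state. For example, let $c$ be the projection of $\R$ onto $[-1,1]$. The strategy
\begin{equation}
\label{eq:split}
v_t(x)=\sqrt d\,c(x_1)\,e_1
\end{equation}
satisfies \eqref{eq:sens} with $K=1$. By the Poincar\'e inequality, its $L^2(\gamma)$ distance from every $O(1)$-Lipschitz strategy is at least of order $\sqrt d$.

The goal of this work is to prove that the two conditions nevertheless lead to the same value. Under Assumption \ref{assump:reward}, and for $F$ and $G$ linear or convex in the density, any strategy that satisfies \eqref{eq:sens} and $\|v(x)\|^2\le Kd$ is matched within $\epsilon d$ by a field whose gain does not depend on $d$. For general $F$ and $G$, the same holds if the strategy also satisfies Gaussian concentration. The converse inequalities hold in both cases (Theorem \ref{thm:value}).

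The work makes two contributions. (i) We prove a simulation theorem (Theorem \ref{thm:simulation}) that turns average stability of a bounded map on Gaussian space into worst-case stability, with no dependence on any dimension. (ii) We use it to characterize the value of \eqref{eq:problem} and to settle two concrete cases. A dimension-free gain is nearly optimal for all supermodular potentials with bounded partial derivatives, however many local optima they have (Theorem \ref{thm:coop}). The known threshold for Lipschitz algorithms in mixed even spin glasses also binds all noise-stable algorithms (Theorem \ref{thm:spin}). Our results concern existence: the gains are large, and we do not claim that the fields can be computed efficiently.

\section{Related Work}
\label{sec:related}

Lipschitz bounds on the control are standard in mean-field limits \cite{FS} and in maximum principles for continuity equations \cite{BR19,GY}. Bonnet and Rossi \cite{BR21} proved that optimal controls are Lipschitz under a coercivity condition. Without a bound on the gain, the open-loop and feedback formulations are equivalent \cite{CLOS}. We impose no coercivity, and we require the gain to be uniform in $d$.

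Lipschitz images of Gaussian measures are studied in probability and in generative modeling. Constructions for log-concave targets are given in \cite{LPSR,MS}, and obstructions for multimodal targets in \cite{SDDD}. These results concern the law of the output. In \eqref{eq:problem}, the energy depends on the joint law of input and output, and we have to preserve that joint law.

The closest analytic result is the Lusin theorem of Ambrosio, Bru\`e and Trevisan \cite{ABT}, by which a Sobolev map on Gaussian space is Lipschitz on a set of large measure. Its Lipschitz constant scales with the Sobolev norm, which is $\sqrt{Kd}$ under \eqref{eq:sens}. The strategy \eqref{eq:split} shows that no pointwise approximation can remove the factor $\sqrt d$.

Noise stability \cite{BKS} also underlies lower bounds for low-degree algorithms in random optimization \cite{GJW}. Exact thresholds for Lipschitz algorithms were found by Huang and Sellke \cite{HS} for spin glasses and by Huang, Sellke and Sun \cite{HSS} for projection pursuit. The closest precedent for our simulation theorem is due to Sellke \cite{Sellke}. For pure spherical spin glasses, he converted any constant-degree algorithm that beats the threshold into a Lipschitz one. Our conversion applies to an arbitrary bounded stable map and makes no reference to an objective.

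The proof combines several known ideas. Low-information decompositions of a measure appear in the work of Austin \cite{Austin}, and their realization by a weak Gaussian observation in \cite{Eldan,EM}. Lemma \ref{lem:width} is a PAC-Bayesian bound in the style of \cite{CG}. Lemma \ref{lem:surrogate} uses the duality of regularized maximum entropy \cite{DPS} together with Lasry--Lions regularization \cite{LL}. Lemma \ref{lem:hmc} is one step of Hamiltonian Monte Carlo \cite{DKPR}. Averaging over a uniform shift, used in Theorem \ref{thm:coop}, is familiar from ferromagnets in a random field; see, for example, \cite{Chatterjee}.

\section{Theory of Density Control with Bounded Gain}
\label{sec:theory}

In this section, we prove the simulation theorem and then characterize the value of \eqref{eq:problem}. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $\Hc$, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The symbol $\gamma$ denotes the standard Gaussian measure on the space at hand, and $X\sim\gamma$. We write $W_1$ and $W_2$ for the Wasserstein distances, $\KL$ for relative entropy, and $m_2(\mu)=(\int|x|^2d\mu)^{1/2}$. We often use the Donsker--Varadhan inequality
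\begin{equation}
\label{eq:dv}
\int\psi\,d\nu\le\KL(\nu|\mu)+\log\int e^{\psi}\,d\mu .
\end{equation}

For $\theta\in(0,1]$, let $X^\theta=X\cos\theta+\xi\sin\theta$, where $\xi\sim\gamma$ is independent of $X$. Let $p_x$ be the law of $X^\theta$ given $X=x$, and set $P_\theta\Phi(x)=\int\Phi\,dp_x$. Since $\cot\theta\le1/\theta$,
\begin{equation}
\label{eq:kl}
\KL(p_{x'}|p_x)\le\frac{|x-x'|^2}{2\theta^2}.
\end{equation}
For a map $\Phi$ with values in a Hilbert space, we have
\begin{equation}
\label{eq:rot}
\E|\Phi(X)-\Phi(X^\theta)|\le\theta\,\E\|\nabla\Phi(X)\|_{\HS},
\qquad
\|\nabla P_\theta\Phi(x)\|_{\HS}\le\theta^{-1}\sup|\Phi| .
\end{equation}
The first bound holds for locally Lipschitz $\Phi$. It follows by integrating along $s\mapsto X^s$, whose derivative is a standard Gaussian independent of $X^s$. The second holds for bounded measurable $\Phi$. It follows from $\partial_iP_\theta\Phi(x)=\cot\theta\,\E[\xi_i\Phi(x\cos\theta+\xi\sin\theta)]$ and Bessel's inequality.

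\subsection{Lipschitz Simulation of Stable Maps}
\label{subsec:simulation}

Throughout this subsection, $\Phi:\R^n\to\R^k$ is measurable with $|\Phi|\le1$, the parameters $\theta,\epsilon\in(0,1]$ are fixed, and $S=P_\theta\Phi$. We first show that $S$ is close to a Lipschitz map once a small amount of information about the input is given as advice. We then remove the advice by drawing it at random and moving the input so that the advice becomes correct.

\begin{lemma}
\label{lem:width}
For $r>0$, $x\in\R^n$ and $z\in\R^k$, define
\[
w(x,z)=\max_{|x'-x|\le r}z\cdot\bigl(S(x')-S(x)\bigr)\ \ge0 .
\]
If $Z$ is a standard Gaussian vector in $\R^k$, then $\E\,w(x,Z)\le r/\theta$ for every $x$.
\end{lemma}

\begin{proof}
Let $\lambda=r/\theta$. By \eqref{eq:dv} and \eqref{eq:kl}, every $x'$ with $|x'-x|\le r$ satisfies
\[
\lambda Z\cdot S(x')=\int\lambda Z\cdot\Phi\,dp_{x'}\le\frac{\lambda^2}{2}+\log\int e^{\lambda Z\cdot\Phi}\,dp_x .
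\]
The right-hand side does not depend on $x'$. By Jensen's inequality and $|\Phi|\le1$, its expectation is at most $\lambda^2$. Since $\E[Z\cdot S(x)]=0$, the claim follows.
\end{proof}

\begin{lemma}
\label{lem:advice}
For every $r>0$, there are $(2/r)$-Lipschitz maps $\Psi_1,\Psi_2,\dots$ from $\R^n$ to the unit ball of $\R^k$, and a random index $J$ coupled with $X$, such that
\begin{equation}
\label{eq:advice}
\E|\Psi_J(X)-S(X)|\le6\epsilon,
\qquad
\E\,\KL(\nu_J|\gamma)\le\frac{2r^2}{\theta^2\epsilon^6}.
\end{equation}
Here $\nu_j$ is the law of $X$ given $J=j$.
\end{lemma}

\begin{proof}
Set $a=2r/(\theta\epsilon^3)$ and $Y=aS(X)+Z$, where $Z$ is a standard Gaussian vector independent of $X$. For $y\in\R^k$, define
\[
A_y=\bigl\{x:\ w(x,\,y-aS(x))\le a\epsilon^2/2\bigr\}.
\]
By Lemma \ref{lem:width} and Markov's inequality,
\[
\Prob(X\notin A_Y)=\Prob\bigl(w(X,Z)>a\epsilon^2/2\bigr)\le\epsilon .
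\]
If $x,x'\in A_y$ and $|x-x'|\le r$, then
\[
(y-aS(x))\cdot(S(x')-S(x))\le\frac{a\epsilon^2}2,
\qquad
(y-aS(x'))\cdot(S(x)-S(x'))\le\frac{a\epsilon^2}2 .
\]
Adding these inequalities cancels $y$ and gives
\begin{equation}
\label{eq:noconflict}
|S(x)-S(x')|\le\epsilon\qquad\text{for all }x,x'\in A_y\text{ with }|x-x'|\le r .
\end{equation}

Take a maximal $\epsilon r$-separated subset of $A_y$. On this subset $S$ is $(2/r)$-Lipschitz, by \eqref{eq:noconflict} for pairs at distance at most $r$ and by $|S|\le1$ for the other pairs. Kirszbraun's theorem extends this restriction to $\R^n$ with the same Lipschitz constant, and we project the extension onto the unit ball. Each point of $A_y$ is within $\epsilon r$ of the subset. Hence the resulting map differs from $S$ by at most $2\epsilon+\epsilon$ on $A_y$, and by at most $2$ elsewhere. If $A_y$ is empty, we use the zero map.

Let $\{\Psi_j\}$ be a countable set of $(2/r)$-Lipschitz maps into the unit ball that is dense among all such maps for locally uniform convergence. By the previous paragraph, for every $y$ there is an index $j$ with
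\[
\E\bigl[|\Psi_j(X)-S(X)|\bigm|Y=y\bigr]\le4\epsilon+2\,\Prob(X\notin A_y\mid Y=y).
\]
Let $J$ be the smallest such index for $y=Y$. It is a measurable function of $Y$, and the first bound in \eqref{eq:advice} follows.

The quantity $\E\,\KL(\nu_J|\gamma)$ is the mutual information of $X$ and $J$. It is at most the mutual information of $X$ and $Y$, which is at most
\[
\E\,\KL\bigl(\mathcal N(aS(X),I_k)\,\big|\,\mathcal N(0,I_k)\bigr)\le a^2/2 .
\]
This is the second bound.
\end{proof}

The measures $\nu_j$ may be very irregular. The next lemma replaces them by measures with a regular potential.

\begin{lemma}
\label{lem:surrogate}
Let $\KL(\nu|\gamma)<\infty$ and $\Lambda,L>0$. There is a probability measure $\mu=e^{-\varphi}\gamma$, with $\varphi\in C^1$, $|\nabla\varphi|\le\Lambda$ and $\Lip(\nabla\varphi)\le L$, such that
\[
W_1(\mu,\nu)\le\frac{\KL(\nu|\gamma)}{\Lambda}+\frac{\Lambda}{L}.
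\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of functions satisfying the two bounds on the gradient. The functional
\[
\varphi\mapsto\int\varphi\,d\nu+\log\int e^{-\varphi}\,d\gamma
\]
is unchanged when a constant is added to $\varphi$. The set $\{\varphi\in\mathcal C:\varphi(0)=0\}$ is compact for locally uniform convergence. The functional is continuous on it, because $\nu$ has a finite first moment by \eqref{eq:dv}. Hence there is a minimizer $\varphi\in\mathcal C$, which we normalize so that $\mu=e^{-\varphi}\gamma$ has mass one. Differentiating along the segment from $\varphi$ to any $\tilde\psi\in\mathcal C$ gives
\begin{equation}
\label{eq:foc}
\int\tilde\psi\,d(\mu-\nu)\le\int\varphi\,d\mu-\int\varphi\,d\nu\le\KL(\nu|\gamma).
\end{equation}
The last inequality uses $\int\varphi\,d\mu=-\KL(\mu|\gamma)\le0$, and \eqref{eq:dv} applied to $-\varphi$.

Now let $\psi$ be any $\Lambda$-Lipschitz function, and consider its Lasry--Lions regularization
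\[
\tilde\psi(x)=\sup_y\inf_z\Bigl\{\psi(z)+\frac L4|y-z|^2-\frac L2|x-y|^2\Bigr\}.
\]
It is $\Lambda$-Lipschitz. The choices $y=x$ and $z=x$ give $\psi-\Lambda^2/L\le\tilde\psi\le\psi$. The function $\tilde\psi+\frac L2|x|^2$ is a supremum of affine functions, so it is convex. The function $\tilde\psi-\frac L2|x|^2$ is concave, because it is the supremum over $y$ of a concave function of $y$ minus $\frac L4|y-2x|^2$. Therefore $\tilde\psi\in\mathcal C$, and \eqref{eq:foc} yields
\[
\int\psi\,d(\mu-\nu)\le\KL(\nu|\gamma)+\Lambda^2/L .
\]
Kantorovich duality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:hmc}
Let $\mu=e^{-\varphi}\gamma$ be as in Lemma \ref{lem:surrogate}. Define $\Xi_{q_0}(x)=q(\pi/2)$, where
\[
\ddot q=-q-\nabla\varphi(q),\qquad q(0)=q_0,\qquad\dot q(0)=x .
\]
Then for every $q_0$ and $x$,
\[
|\Xi_{q_0}(x)-x|\le\Lambda,\qquad\Lip(\Xi_{q_0})\le\frac{\sinh(\pi\sqrt L/2)}{\sqrt L}.
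\]
If $q_0\sim\mu$ is independent of $X$, then $\Xi_{q_0}(X)\sim\mu$.
\end{lemma}

\begin{proof}
Duhamel's formula reads
\[
q(t)=q_0\cos t+x\sin t-\int_0^t\sin(t-s)\,\nabla\varphi(q(s))\,ds .
\]
At $t=\pi/2$ it gives the first bound. Consider two solutions with the same $q_0$ and initial velocities $x$ and $x'$. Their distance $\delta$ satisfies
\[
\delta(t)\le t|x-x'|+L\int_0^t(t-s)\delta(s)\,ds .
\]
Iterating gives $\delta(t)\le|x-x'|\sinh(t\sqrt L)/\sqrt L$.

Finally, the flow of $(q,\dot q)$ conserves $\frac12|\dot q|^2+\frac12|q|^2+\varphi(q)$. It also preserves Lebesgue measure, since its vector field is Lipschitz and divergence free. Hence it preserves $\mu\otimes\gamma$.
\end{proof}

We can now prove the simulation theorem.

\begin{theorem}[Lipschitz simulation]
\label{thm:simulation}
Let $\Phi:\R^n\to\R^k$ be measurable with $|\Phi|\le1$. Let $\theta,\epsilon\in(0,1]$ and $\Delta>0$. There are a random map $\Psi_\omega$ from $\R^n$ to the unit ball of $\R^k$ and two standard Gaussian vectors $X,X'$, with $X$ independent of $\omega$, such that
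\[
\Lip(\Psi_\omega)\le\frac1\Delta\exp\Bigl(\frac{6}{\theta\epsilon^4}\Bigr)\quad\text{for every }\omega,
\qquad
\E|X-X'|\le\Delta,
\]
and
\[
\E|\Psi_\omega(X)-\Phi(X')|\le8\epsilon+\E|\Phi(X)-\Phi(X^\theta)| .
\]
\end{theorem}

\begin{proof}
Set
\[
r=\frac{\theta^2\epsilon^7\Delta}{5},\qquad
\Lambda=\frac{4r}{\theta^2\epsilon^7}=\frac{4\Delta}{5},\qquad
L=\frac{8}{\theta^2\epsilon^8}.
\]
Take $\Psi_j$, $\nu_j$ and the law of $J$ from Lemma \ref{lem:advice}. For each $j$ of positive probability, apply Lemma \ref{lem:surrogate} to $\nu_j$ to obtain $\mu_j$. Let $\Xi_{j,q_0}$ be the corresponding maps of Lemma \ref{lem:hmc}. By \eqref{eq:advice},
\begin{equation}
\label{eq:w1}
\E\,W_1(\mu_J,\nu_J)\le\frac{2r^2}{\theta^2\epsilon^6\Lambda}+\frac\Lambda L=\epsilon r .
\end{equation}

On a new probability space, draw $J$ and then $q_0\sim\mu_J$. Put
\[
\omega=(J,q_0),\qquad\Psi_\omega=\Psi_J\circ\Xi_{J,q_0}.
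\]
Draw $X\sim\gamma$ independently of $\omega$, and let $\hat X=\Xi_{J,q_0}(X)$. Given $J$, the vector $\hat X$ has law $\mu_J$. Draw $X'$, given $J$ and $\hat X$, from an optimal $W_1$ coupling of $\mu_J$ and $\nu_J$. Then $(J,X')$ has the joint law of the index and the input in Lemma \ref{lem:advice}. In particular $X'\sim\gamma$.

By Lemma \ref{lem:hmc} and \eqref{eq:w1}, we have $\E|X-X'|\le\Lambda+\epsilon r\le\Delta$. Moreover,
\begin{align*}
\E|\Psi_\omega(X)-\Phi(X')|
&\le\frac2r\,\E|\hat X-X'|+\E|\Psi_J(X')-S(X')|+\E|S(X')-\Phi(X')|\\
&\le2\epsilon+6\epsilon+\E|\Phi(X)-\Phi(X^\theta)| .
\end{align*}
For the Lipschitz bound, let $s=1/(\theta\epsilon^4)\ge1$. Then $2/r\le10s^2/\Delta$ and $\sqrt L=\sqrt8\,s$, so
\[
\Lip(\Psi_\omega)\le\frac{10s^2}{\Delta}\cdot\frac{e^{\pi\sqrt2\,s}}{2\sqrt8\,s}\le\frac{e^{6s}}{\Delta}.\qedhere
\]
\end{proof}

The constants do not depend on $n$ or $k$, and $\Delta$ is free. In our applications, the output has size $\sqrt d$ and $\Delta$ is a small multiple of $\sqrt d$, so the dimension cancels in the Lipschitz constant.

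\subsection{From Lipschitz Strategies to Control Vector Fields}
\label{subsec:realization}

We return to the control problem \eqref{eq:problem}.

\begin{assumption}
\label{assump:reward}
There is $B\ge1$ such that, for all probability measures $\mu,\nu$ on $\R^d$ with finite second moments,
\begin{enumerate}
\item[(i)] $|G(\mu)-G(\nu)|\le B\bigl(\sqrt d+m_2(\mu)+m_2(\nu)\bigr)W_2(\mu,\nu)$;
\item[(ii)] $G(\mu)\le G(\gamma)+B\sqrt d\,\bigl(\sqrt d+m_2(\mu)\bigr)$.
\end{enumerate}
The same bounds hold for $F$.
\end{assumption}

The assumption holds with $B$ independent of $d$ for $O(\sqrt d)$-Lipschitz potentials and for the potential $-|x-x^*|^2$ with $|x^*|=O(\sqrt d)$. It also holds for the pair interactions of Section \ref{sec:intro} when $\kappa$ is $O(1)$-Lipschitz.

Let $Q$ be the law of a square-integrable pair $(X,V)\in\R^d\times\Hc$, and let $\rho_t$ be the law of $X+\int_0^tV_s\,ds$. We define
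\[
I[Q]=\int_0^1F(\rho_t)\,dt+G(\rho_1)-\frac12\E\|V\|^2 .
\]
For a strategy $v$, we write $I[v]$ for the case $V=v(X)$. This agrees with $I[u]$ when $v$ comes from a field $u$. If $Q$ and $Q'$ have second moments at most $A^2d$, then Assumption \ref{assump:reward} (i) gives
\begin{equation}
\label{eq:cont}
|I[Q]-I[Q']|\le C(A,B)\sqrt d\;W_2(Q,Q').
\end{equation}

Let $\tau$ be the reciprocal of an integer greater than one. Let $\Hc_\tau\subset\Hc$ consist of the functions that vanish on $[0,\tau)$ and are constant on each interval $[l\tau,(l+1)\tau)$. This space is finite-dimensional. The orthogonal projection $\Pi_\tau$ onto it does not increase the energy, and it changes $\int_0^tV_s\,ds$ by at most $2\sqrt\tau\|V\|$. Therefore
\begin{equation}
\label{eq:proj}
I[\Pi_\tau v]\ge I[v]-C(A,B)\sqrt\tau\,d\qquad\text{if }\E\|v(X)\|^2\le A^2d .
\end{equation}

The trajectories of a strategy may cross, while a vector field sees only the current state. The next lemma overcomes this by storing the initial state in a small fraction of the coordinates.

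\begin{lemma}
\label{lem:realize}
Suppose Assumption \ref{assump:reward} holds. Let $v:\R^d\to\Hc_\tau$ be $L$-Lipschitz with $\|v(x)\|\le A\sqrt d$ for all $x$, and let $\eta>0$. There are $M=M(A,B,L,\tau,\eta)$ and $u\in U_M$ such that $I[u]\ge I[v]-\eta d$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge2$. We construct a field with $I[u]\ge I[v]-Cd/\sqrt k$, where $C=C(A,B,L,\tau)$, and with gain bounded in terms of $A,L,\tau,k$. Choosing $k$ large then proves the lemma. Note that each $v_t$ is $L/\sqrt\tau$-Lipschitz and bounded by $A\sqrt{d/\tau}$.

\emph{Case $d\ge k$.} For each $j\le k$, there are Lipschitz maps $e:\R^j\to[0,1]$ and $\hat e:\R\to\R^j$ with
\[
\int|\hat e(e(x))-x|^2\,d\gamma\le1 .
\]
To see this, choose $\varrho$ so large that $\int_{|x|>\varrho}(|x|+\varrho)^2d\gamma\le1/4$. Inside the ball of radius $\varrho$, choose finitely many disjoint compact sets of diameter at most $1/2$ that cover the ball up to Gaussian measure $1/(16\varrho^2)$. Let $e$ take distinct constant values on these sets. Let $\hat e$ be piecewise linear with values in the ball, sending each of these values to a point of the corresponding set. The three regions then contribute at most $1/4$ each.

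Let $m=\lceil d/k\rceil\le2d/k$. Write $x=(y,z)$, where $y$ consists of the $m$ coordinates in which $v$ has the least mean energy, and write $v=(v^y,v^z)$ accordingly. Then $\E\|v^y(X)\|^2\le A^2m$. Divide $z$ into $m$ blocks of at most $k$ coordinates, allowing empty blocks. Applying $e$ and $\hat e$ blockwise gives maps
\[
E:\R^{d-m}\to[0,1]^m,\qquad\hat E:\R^m\to\R^{d-m}.
\]
Their Lipschitz constants are at most some $c_k\ge1$ depending only on $k$. With $X=(Y,Z)$, they satisfy $\E|\hat E(E(Z))-Z|^2\le m$. Define
\[
u_t(y,z)=
\begin{cases}
\Bigl(\dfrac{E(z)-y}{\tau+\tau/c_k-t},\ 0\Bigr), & 0\le t<\tau,\\[2ex]
\bigl(0,\ v_t^z(0,\hat E(y))\bigr), & \tau\le t\le1 .
\end{cases}
\]
Its gain is at most $\max\{c_k(1+c_k)/\tau,\ Lc_k/\sqrt\tau\}$.

During $[0,\tau]$, the component $y$ moves with constant velocity $(E(Z)-Y)/(\tau+\tau/c_k)$. It stops at a point $Y_\tau$ with $|Y_\tau-E(Z)|\le|Y-E(Z)|/c_k$. Since $\E|Y-E(Z)|^2\le2m$, we get
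\[
\bigl(\E|(0,\hat E(Y_\tau))-X|^2\bigr)^{1/2}\le\sqrt m+\sqrt{2m}+\sqrt m\le4\sqrt m .
\]
Recall that $v$ vanishes on $[0,\tau)$. The strategy $v^u$ induced by $u$ therefore satisfies
\[
\bigl(\E\|v^u(X)-v(X)\|^2\bigr)^{1/2}\le\sqrt{2m/\tau}+A\sqrt m+4L\sqrt m\le C\sqrt{d/k},
\]
and \eqref{eq:cont} gives the claim.

\emph{Case $d<k$.} Let $\zeta$ be independent of $X$ with density proportional to $e^{-k|\zeta|}$. Then $\E|\zeta|^2=d(d+1)/k^2\le d/k$. Let $Q$ be the law of $(X,v(X+\zeta))$. By \eqref{eq:cont}, $I[Q]\ge I[v]-Cd/\sqrt k$. Put $b_t=\int_0^tv_s\,ds$ and
\[
u_t(x)=\E\bigl[v_t(X+\zeta)\bigm|X+b_t(X+\zeta)=x\bigr].
\]
Under this conditioning, the density of $X+\zeta$ at $x'$ is proportional to
\[
\exp\bigl(x\cdot b_t(x')-\tfrac12|b_t(x')|^2-k|x'-x+b_t(x')|\bigr).
\]
The exponent is $(A\sqrt k+k)$-Lipschitz in $x$. The Jacobian of $u_t$ is the conditional covariance of $v_t$ with the $x$-gradient of the exponent. Hence $\Lip(u_t)\le A\sqrt{k/\tau}\,(A\sqrt k+k)$.

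The position laws of $Q$ solve the continuity equation with field $u$. By uniqueness for bounded Lipschitz fields, they are the densities generated by $u$. By Jensen's inequality, the energy of $u$ is at most that of $Q$. Thus $I[u]\ge I[Q]$.
\end{proof}

\subsection{The Value under Bounded Gain}
\label{subsec:value}

\begin{definition}[Stable and concentrated strategies]
\label{def:stable}
Let $K\ge1$. A locally Lipschitz strategy $v$ is \emph{$K$-stable} if it satisfies \eqref{eq:sens} and $\|v(x)\|^2\le Kd$ for all $x$. It is \emph{$K$-concentrated} if the law $Q$ of $(X,v(X))$ satisfies
\[
\int e^{\lambda\psi}\,dQ\le e^{K\lambda^2/2}
\]
for all $\lambda\in\R$ and all $1$-Lipschitz functions $\psi$ with $\int\psi\,dQ=0$.

We write $\Ist_K$ for the supremum of $I[v]$ over $K$-stable strategies. We write $\Isc_K$ for the supremum over strategies that are both $K$-stable and $K$-concentrated.
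\end{definition}

By \eqref{eq:dv} and Kantorovich duality, concentration implies the transport inequality \cite{BG}
\begin{equation}
\label{eq:t1}
W_1(Q',Q)\le\sqrt{2K\,\KL(Q'|Q)}\qquad\text{for all }Q' .
\end{equation}
We can now characterize the value of \eqref{eq:problem}. Convexity of $F$ and $G$ is meant with respect to mixtures of measures. It therefore includes every potential $\int g\,d\rho$, whatever the shape of $g$.

\begin{theorem}[Value under bounded gain]
\label{thm:value}
Suppose Assumption \ref{assump:reward} holds, and let $\epsilon>0$. The following hold in every dimension $d$.
\begin{enumerate}
\item[(i)] For every $M$ there is $K=K(M,B,\epsilon)$ such that $I_M^*\le\Isc_K+\epsilon d\le\Ist_K+\epsilon d$.
\item[(ii)] For every $K$ there is $M=M(K,B,\epsilon)$ such that $\Isc_K\le I_M^*+\epsilon d$.
\item[(iii)] If $F$ and $G$ are convex, then for every $K$ there is $M=M(K,B,\epsilon)$ such that $\Ist_K\le I_M^*+\epsilon d$.
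\end{enumerate}
\end{theorem}

\begin{proof}
(i) It suffices to consider $u\in U_M$ with $I[u]\ge I[0]$. Its strategy $v$ is $L$-Lipschitz with $L=Me^M$. Let $\sigma^2=\E\|v(X)\|^2$. Assumption \ref{assump:reward} (ii) gives
\[
\tfrac12\sigma^2\le2B\sqrt d\,(2\sqrt d+\sigma),
\]
so $\sigma\le6B\sqrt d$ and $\|v(0)\|\le(6B+L)\sqrt d$.

For $A\ge1$, let $\hat v(x)$ be $v$ evaluated at the projection of $x$ onto the ball of radius $A\sqrt d$. Since $\E|X|^4\le3d^2$,
\[
\E\|v(X)-\hat v(X)\|^2\le3L^2d/A^2 .
\]
The second moments of both strategies are bounded uniformly in $A$. Hence \eqref{eq:cont} gives $I[\hat v]\ge I[u]-\epsilon d$ for some $A=A(M,B,\epsilon)$. The map $\hat v$ is $L$-Lipschitz and bounded by $(6B+L+LA)\sqrt d$. Let $K=(6B+L+LA)^2$, which is at least $1+L^2$. Then $\hat v$ is $K$-stable, and it is $K$-concentrated by Gaussian concentration.

(ii) and (iii). Below, $C$ denotes constants depending only on $K$ and $B$. Let $v$ be $K$-stable. By \eqref{eq:proj}, we can choose $\tau=\tau(K,B,\epsilon)$ so that $\bar v=\Pi_\tau v$ satisfies $I[\bar v]\ge I[v]-\epsilon d/3$. The strategy $\bar v$ is $K$-stable, and it is $K$-concentrated if $v$ is.

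Let $\eta\in(0,1]$. Apply Theorem \ref{thm:simulation} to
\[
\Phi=\bar v/\sqrt{Kd}:\R^d\to\Hc_\tau,
\]
with its parameters $\theta$ and $\epsilon$ both equal to $\eta$, and with $\Delta=\eta^6\sqrt d$. By \eqref{eq:rot}, $\E\|\Phi(X)-\Phi(X^\eta)\|\le\eta$. The strategies $v_\omega=\sqrt{Kd}\,\Psi_\omega$ are bounded by $\sqrt{Kd}$ and satisfy
\begin{equation}
\label{eq:sim}
\Lip(v_\omega)\le\sqrt K\,\eta^{-6}e^{6/\eta^5},\qquad
\E|X-X'|\le\eta^6\sqrt d,\qquad
\E\|v_\omega(X)-\bar v(X')\|\le9\eta\sqrt{Kd}.
\end{equation}
Let $Q$ be the law of $(X,\bar v(X))$. For fixed $\omega$, let $Q_\omega$ be the law of $(X,v_\omega(X))$. These laws and their mixtures have fourth moments at most $Cd^2$. For a nonnegative random variable $D$, H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\E D^2\le(\E D)^{2/3}(\E D^4)^{1/3}.
\end{equation}
With \eqref{eq:cont}, this shows that for any mixture $Q'$ of the laws $Q_\omega$,
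\begin{equation}
\label{eq:upgrade}
W_1(Q',Q)\le C\eta\sqrt d\quad\Longrightarrow\quad I[Q']\ge I[Q]-C\eta^{1/3}d .
\end{equation}
We claim that in both cases there is an $\omega$ with
\begin{equation}
\label{eq:goodomega}
I[Q_\omega]\ge I[Q]-C\eta^{1/3}d .
\end{equation}

In case (iii), let $\bar Q=\E Q_\omega$. Since $X$ is independent of $\omega$, this is the law of $(X,v_\omega(X))$ with $\omega$ random. By \eqref{eq:sim}, $W_1(\bar Q,Q)\le C\eta\sqrt d$. Averages of independent copies of $Q_\omega$ converge to $\bar Q$ in $W_2$ almost surely. The functional $I$ is convex and continuous, so $I[\bar Q]\le\sup_\omega I[Q_\omega]$. Now \eqref{eq:goodomega} follows from \eqref{eq:upgrade}.

In case (ii), let $\tilde X=X'\cos\eta+\xi\sin\eta$, where $\xi\sim\gamma$ is independent of everything else. Let $\lambda_\omega$ be the law of $\tilde X$ given $\omega$. Given $\omega$, the vector $X\cos\eta+\xi\sin\eta$ has law $\gamma$. Joint convexity of relative entropy, \eqref{eq:kl} and \eqref{eq:holder} give
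\[
\E\,\KL(\lambda_\omega|\gamma)\le\frac{\E|X-X'|^2}{2\eta^2}\le\frac{(\eta^6\sqrt d)^{2/3}(48d^2)^{1/3}}{2\eta^2}\le2\eta^2d .
\]
Let $\tilde Q_\omega$ be the law of $(\tilde X,\bar v(\tilde X))$ given $\omega$. Then $\KL(\tilde Q_\omega|Q)=\KL(\lambda_\omega|\gamma)$, so \eqref{eq:t1} gives
\[
\E\,W_1(\tilde Q_\omega,Q)\le2\eta\sqrt{Kd}.
\]
Since $X'\sim\gamma$, \eqref{eq:rot} shows that the mean distance between $(\tilde X,\bar v(\tilde X))$ and $(X',\bar v(X'))$ is at most $\eta\sqrt{(1+K)d}$. Together with \eqref{eq:sim}, this gives $\E\,W_1(Q_\omega,\tilde Q_\omega)\le C\eta\sqrt d$. Hence $W_1(Q_\omega,Q)\le C\eta\sqrt d$ for some $\omega$, and \eqref{eq:goodomega} follows from \eqref{eq:upgrade}.

Finally, choose $\eta$ so that $C\eta^{1/3}\le\epsilon/3$ in \eqref{eq:goodomega}. The Lipschitz bound in \eqref{eq:sim} does not depend on $d$. Lemma \ref{lem:realize} then provides $M=M(K,B,\epsilon)$ and $u\in U_M$ with
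\[
I[u]\ge I[v_\omega]-\epsilon d/3\ge I[v]-\epsilon d .\qedhere
\]
\end{proof}

For a sequence of problems indexed by $d$ with a common constant $B$, Theorem \ref{thm:value} gives
\[
\lim_{M\to\infty}\limsup_{d\to\infty}\frac{I_M^*}{d}=\lim_{K\to\infty}\limsup_{d\to\infty}\frac{\Isc_K}{d}.
\]
For convex rewards, $\Isc_K$ may be replaced by $\Ist_K$. The next example shows that convexity is needed for this replacement.

\begin{example}
Let $F=0$, and let $G(\rho)$ be the variance of $\sqrt d\,c(x_1/\sqrt d)$ under $\rho$. This is a repulsive pair interaction, and it satisfies Assumption \ref{assump:reward} with $B=2$. The $1$-stable strategy \eqref{eq:split} has reward at least $\frac d2\,\E\,c(X_1)^2$. A field in $U_M$ has an $e^M$-Lipschitz flow, so the Gaussian Poincar\'e inequality gives $I_M^*\le e^{2M}$.
\end{example}

\section{Applications}
\label{sec:applications}

In this section, we use the theory in both directions. Stability estimates produce good Lipschitz fields, and obstructions for Lipschitz maps become obstructions for all stable maps. We write $I^*$ for the supremum of $I[v]$ over all strategies.

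\subsection{Cooperative Rewards}
\label{subsec:coop}

A function $g$ is \emph{supermodular} if $g(x\vee y)+g(x\wedge y)\ge g(x)+g(y)$, where the maximum and minimum are taken coordinatewise. For smooth $g$, this means $\partial_i\partial_jg\ge0$ for $i\ne j$. An example is
\[
g(x)=\sum_ig_i(x_i)-\sum_{i,j}\alpha_{ij}|x_i-x_j|,\qquad\alpha_{ij}\ge0,
\]
with arbitrary multi-well functions $g_i$ and an arbitrary coupling graph. The optimal control for such a reward can be discontinuous.

\begin{theorem}
\label{thm:coop}
Let $F(\rho)=\int f\,d\rho$ and $G(\rho)=\int g\,d\rho$. Suppose that $f$ and $g$ are supermodular and $B$-Lipschitz in each coordinate, with $B\ge1$. For every $\epsilon>0$ there is $M=M(B,\epsilon)$ such that $I_M^*\ge I^*-\epsilon d$ in every dimension.
\end{theorem}

\begin{proof}
The functions $f$ and $g$ are $B\sqrt d$-Lipschitz, so Assumption \ref{assump:reward} holds. By Theorem \ref{thm:value} (iii), it suffices to find a $K$-stable strategy with reward at least $I^*-\epsilon d/2$, where $K=K(B,\epsilon)$.

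Let $j(x,b)$ be the reward of one agent with initial state $x$ and velocity $b\in\Hc$, and let $j^*(x)=\sup_bj(x,b)$. Then $I^*\le\E j^*(X)$. A velocity with $\|b\|>4B\sqrt d$ is worse than $b=0$. For $\tau=1/\ell$ and $z=(z_1,\dots,z_\ell)\in(\R^d)^\ell$, define
\[
j_\tau(x,z)=\sum_{l=1}^{\ell}\Bigl(\tau f(z_l)-\frac{|z_l-z_{l-1}|^2}{2\tau}\Bigr)+g(z_\ell),\qquad z_0=x .
\]
This function is continuous and supermodular in $(x,z)$, and its maximizers in $z$ form a nonempty compact set. Topkis's theorem \cite{Topkis} states that under these conditions there is a greatest maximizer $z(x)$, and that it is coordinatewise nondecreasing in $x$. Its coordinates are upper semicontinuous and hence Borel.

Let $a(x)\in\Hc$ equal $a_l(x)=(z_l(x)-z_{l-1}(x))/\tau$ on the $l$th time interval. Shifting the $i$th coordinate of $z_l,\dots,z_\ell$ by $s$ changes the potential terms by at most $2B|s|$. It changes the kinetic term by $-sa_{l,i}-s^2/(2\tau)$. Optimality therefore gives $|a_{l,i}|\le2B$.

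Along a path with velocity $b$, the Riemann sum of $f$ differs from its integral by at most $B\sqrt d\,\tau\|b\|$. Linear interpolation of the path does not increase its energy. Hence $j(x,a(x))\ge j^*(x)-6B^2\tau d$.

Let $\one=(1,\dots,1)$, and set $a^h(x)=a(x+h\one)$ for $h\in[0,\tau]$. Both $j(\cdot,b)$ and $j^*$ are $2B$-Lipschitz in each coordinate, so
\[
I[a^h]\ge I^*-(6B^2+4B)\tau d .
\]
Fix $\tau=\tau(B,\epsilon)$ so that this loss is at most $\epsilon d/4$.

We next show that some $a^h$ is noise stable. Let $\psi=z_{l,i}$ with $0\le l\le\ell$. It is nondecreasing and satisfies $|\psi(x)-x_i|\le2B$. If $\psi$ is smooth, then $|\nabla\psi|\le\one\cdot\nabla\psi$, and \eqref{eq:rot} gives
\[
\int_0^\tau\E|\psi(X+h\one)-\psi(X^\theta+h\one)|\,dh
\le\theta\,\E[\psi(X+\tau\one)-\psi(X)]\le\theta(\tau+4B).
\]
Symmetric mollification preserves both properties of $\psi$, so Fatou's lemma gives the last bound in general. Sum over $l$ and $i$, and use $|a_{l,i}|\le2B$. We find $h\in[0,\tau]$ with
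\[
\E\|a^h(X)-a^h(X^\theta)\|^2\le8B(\tau+4B)\tau^{-2}\,\theta d .
\]
Let $v=P_\theta a^h$. By Jensen's inequality, $\E\|v(X)-a^h(X)\|^2$ obeys the same bound. By \eqref{eq:cont}, we can choose $\theta=\theta(B,\epsilon)$ so that $I[v]\ge I^*-\epsilon d/2$. By \eqref{eq:rot}, $v$ is $K$-stable with $K=4B^2/\theta^2$.
\end{proof}

\subsection{A Smooth Reward That Needs Unbounded Gain}
\label{subsec:gap}

Uniform smoothness of the rewards is not enough for the conclusion of Theorem \ref{thm:coop}.

\begin{proposition}
\label{prop:gap}
There are smooth functions $g:\R^d\to[0,d/4]$, with $|\nabla g|\le C\sqrt d$ and $\Lip(\nabla g)\le C$ for an absolute constant $C$, that have the following property. For $F=0$ and $G(\rho)=\int g\,d\rho$, we have $I^*\ge d/8$, whereas $I_M^*=o(d)$ and $\Ist_K=o(d)$ for all fixed $M$ and $K$.
\end{proposition}

\begin{proof}
Let $\{y_i\}$ be a maximal $\sqrt d/2$-separated subset of $\R^d$. Fix a smooth function $\beta:\R\to[0,1/4]$ with $\beta(0)=1/4$ and $\beta=0$ on $[1/36,\infty)$. Set
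\[
g(x)=d\sum_i\beta(|x-y_i|^2/d).
\]
An agent that moves straight to the nearest $y_i$ earns $d/4$ and spends at most $d/8$. Thus $I^*\ge d/8$.

Let $u\in U_M$, and let $A_i$ be the set of initial states that end within $\sqrt d/6$ of $y_i$. These sets are at mutual distance at least $s=e^{-M}\sqrt d/6$. Relabel so that $A_1$ has the largest measure, and let $\alpha$ be the total measure of the others. A greedy assignment divides all the sets into two groups, each of measure at least $\alpha/2$. Two sets at distance at least $s$ have Gaussian measures whose product is at most $e^{-s^2/4}$. Hence $\alpha=o(1)$.

A Gaussian ball has the largest measure when it is centered, so $\Prob(|X-y_1|\le0.9\sqrt d)=o(1)$. Outside this event, an agent in $A_1$ spends at least $\frac12(0.9-\frac16)^2d>d/4$. Thus only a fraction $o(1)$ of the agents have positive reward, uniformly in $u$, and $I_M^*=o(d)$. The claim for $\Ist_K$ follows from Theorem \ref{thm:value} (iii).
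\end{proof}

\subsection{Low-Degree Algorithms for Spin Glasses}
\label{subsec:spin}

Theorem \ref{thm:simulation} allows the input dimension to be much larger than the output dimension, as it is in random optimization. Fix finitely many coefficients $c_p\ge0$, indexed by even integers $p\ge2$. The mixed even spin glass is
\[
H_X(\sigma)=\sum_pc_pN^{-(p-1)/2}\,X^{(p)}\cdot\sigma^{\otimes p},
\]
where $X=(X^{(p)})_p$ has independent standard Gaussian entries. Let $\Sigma_N$ be either the ball of radius $\sqrt N$ in $\R^N$ or the cube $[-1,1]^N$.

Huang and Sellke \cite{HS} identified a constant $\ALG$, given by a Parisi-type variational formula, with the following property. For all fixed $L,\eta>0$,
\begin{equation}
\label{eq:hs}
\sup_{\Psi}\Prob\bigl(H_X(\Psi(X))\ge(\ALG+\eta)N\bigr)\to0\qquad\text{as }N\to\infty,
\end{equation}
where the supremum is over $L$-Lipschitz maps $\Psi$ into $\Sigma_N$.

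\begin{theorem}
\label{thm:spin}
Let $\Phi_N$ be measurable maps into $\Sigma_N$ such that
\begin{equation}
\label{eq:ns}
\lim_{\theta\to0}\limsup_{N\to\infty}N^{-1/2}\,\E|\Phi_N(X)-\Phi_N(X^\theta)|=0 .
\end{equation}
Then $\Prob\bigl(H_X(\Phi_N(X))\ge(\ALG+\eta)N\bigr)\to0$ for every $\eta>0$. In particular, this holds when $\Phi_N$ is a polynomial map of bounded degree and second moment $O(N)$, followed by the projection onto $\Sigma_N$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1]$, and choose $\theta$ so that the upper limit in \eqref{eq:ns} is less than $\epsilon$. Apply Theorem \ref{thm:simulation} to $\Phi_N/\sqrt N$ with $\Delta=\epsilon\sqrt N$. Multiply the resulting maps by $\sqrt N$ and project them onto the convex set $\Sigma_N$. We obtain $L$-Lipschitz maps $\Psi_\omega$, with $L$ independent of $N$, such that
\[
\E\bigl[|X-X'|+|\Psi_\omega(X)-\Phi_N(X')|\bigr]\le10\epsilon\sqrt N
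\]
for large $N$.

For $\sigma\in\Sigma_N$, the function $x\mapsto H_x(\sigma)$ is $C\sqrt N$-Lipschitz. The injective norm of each $X^{(p)}$ is $O(\sqrt N)$ with probability $1-o(1)$. On that event, $H_X$ is $C\sqrt N$-Lipschitz on $\Sigma_N$. Markov's inequality now gives
\[
\Prob\bigl(|H_{X'}(\Phi_N(X'))-H_X(\Psi_\omega(X))|\ge\eta N/2\bigr)\le20C\epsilon/\eta+o(1).
\]
Since $X$ is independent of $\omega$, we may apply \eqref{eq:hs} conditionally on $\omega$, with $\eta/2$ in place of $\eta$. Since $X'\sim\gamma$ and $\epsilon$ is arbitrary, the first claim follows.

A polynomial map $\Phi$ of degree at most $D$ satisfies $\E\|\nabla\Phi\|_{\HS}^2\le D\,\E|\Phi|^2$, by its Hermite expansion. The projection is $1$-Lipschitz, so \eqref{eq:rot} gives \eqref{eq:ns}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a Gaussian initial density and rewards satisfying Assumption \ref{assump:reward}, we characterized the value of density control with dimension-free gain, up to an arbitrarily small error per coordinate. It is the value of stable strategies when the rewards are convex in the density, and of stable and concentrated strategies in general. A mean-square estimate can therefore replace a worst-case one when deciding whether the Lipschitz class is large enough for a given problem. This shows that the class is large enough for supermodular potentials with bounded partial derivatives, although uniform smoothness alone does not guarantee it. Two questions remain open: whether the exponential constant in Theorem \ref{thm:simulation} can be made polynomial, and whether an iteration based on the maximum principle can find the fields constructed here.

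\begin{thebibliography}{99}
\small

\bibitem{ABT} L.~Ambrosio, E.~Bru\`e, and D.~Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $\mathrm{RCD}(K,\infty)$ spaces. \emph{Adv. Math.}, 339, 2018.

\bibitem{Austin} T.~Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.

\bibitem{BKS} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90, 1999.

\bibitem{BG} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.

\bibitem{BR19} B.~Bonnet and F.~Rossi. The Pontryagin maximum principle in the Wasserstein space. \emph{Calc. Var. Partial Differential Equations}, 58, 2019.

\bibitem{BR21} B.~Bonnet and F.~Rossi. Intrinsic Lipschitz regularity of mean-field optimal controls. \emph{SIAM J. Control Optim.}, 59, 2021.

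\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

\bibitem{CLOS} G.~Cavagnari, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. \emph{J. Differential Equations}, 322, 2022.

\bibitem{Chatterjee} S.~Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.}, 337, 2015.

\bibitem{DKPR} S.~Duane, A.~D. Kennedy, B.~J. Pendleton, and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B}, 195, 1987.

\bibitem{DPS} M.~Dud\'ik, S.~J. Phillips, and R.~E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{J. Mach. Learn. Res.}, 8, 2007.

\bibitem{EM} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.

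\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem{FS} M.~Fornasier and F.~Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20, 2014.

\bibitem{GY} N.~Gaby and X.~Ye. Maximum principle of optimal probability density control. arXiv:2505.18362, 2025.

\bibitem{GJW} D.~Gamarnik, A.~Jagannath, and A.~S. Wein. Low-degree hardness of random optimization problems. In \emph{Proc. FOCS}, 2020.

\bibitem{HS} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.}, 78, 2025.

\bibitem{HSS} B.~Huang, M.~Sellke, and N.~Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

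\bibitem{LPSR} H.~Lee, C.~Pabbaraju, A.~Sevekari, and A.~Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.

\bibitem{MS} D.~Mikulincer and Y.~Shenfeld. The Brownian transport map. arXiv:2111.11521, 2021.

\bibitem{SDDD} A.~Salmona, A.~Desolneux, J.~Delon, and V.~De~Bortoli. Can push-forward generative models fit multimodal distributions? In \emph{Proc. NeurIPS}, 2022.

\bibitem{Sellke} M.~Sellke. Tight low degree hardness for optimizing pure spherical spin glasses. Preprint, 2025.

\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.

\end{thebibliography}

\end{document}
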